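\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}

\title{The least favourable signal of a quadratic test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent Keywords: Neyman test, kernel test, signal detection, least favourable alternative, large deviations.

\begin{abstract}
A signal in Gaussian white noise is detected by a weighted sum $T$ of squared empirical Fourier coefficients. We ask which signal $S$ at a given distance $T(S)=\tau^2$ has the largest type II error probability. The answer is nonasymptotic and holds for arbitrary summable weights. If the level is at most $1/2$ and the power against the harmonic of largest weight is at least $4/5$, then this harmonic is exactly least favourable. For a test based on a nonnegative kernel it is the constant signal. For every critical value the extremum involves only the largest and the smallest weight. It passes from one to the other inside a short window, both ends of which are sharp.
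\end{abstract}

\section{Introduction}
To guarantee a small type II error probability on a nonparametric set of alternatives, one has to know where on this set the test performs worst. For a quadratic test statistic $T$ the natural sets are those of the distance method, $\{S:T(S)\ge\tau^2\}$. They involve no smoothness assumptions.

Ermakov \cite{e08,e11,e22} studied these tests when the error probabilities tend to zero. In the moderate deviation zone, under regularity conditions on the weights, the asymptotics of the type II error depends on $S$ only through $T(S)$ \cite[Theorem 3.1]{e22}. For larger deviations, \cite[Theorem 3.2]{e22} gives an exponential bound and notes that a multiple of the first basis function attains it on the logarithmic scale.

Is this signal least favourable exactly, at a fixed noise level? This cannot hold for all critical values. The statistic has the same mean under all signals with $T(S)=\tau^2$, so its distribution functions under two such signals cross or coincide. We show that the answer is positive once the critical value is below the mean by one largest weight, and we describe the extremal signals for the other critical values as well.

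The closest exact result is due to Mathew and Nordstr\"om \cite{mn}. They fix $\|S\|$ instead of $T(S)$. In that problem there is a stochastic ordering, and the first basis function is the \emph{most} favourable signal. Crossing distribution functions have been compared for \emph{central} quadratic forms with varying weights \cite{bak,bdhp,hal,rs,sb}. From these papers we take the idea of reducing a comparison to the sign of the derivative of an auxiliary density. The difficulty is to locate the change of sign. For central forms, bounds within the order of the largest weight from the mean are conjectured in \cite{hal}, and noncentral forms need not even be unimodal. The bounds for shifted Gaussian measures in \cite{gnsu,pin} do not identify the extremal shifts considered here. We find the sign by embedding the quadratic form in a L\'evy process, which turns the derivative into a value of a completely monotone function.

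We observe
$$
dY(t)=S(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],
$$
where $S\in\mathbb{L}_2(0,1)$ and $w$ is a Wiener process. We test $\mathbb{H}_0:S=0$ against $\mathbb{H}_1:T(S)\ge\tau^2$, where $\tau>0$.

Section \ref{s2} contains the definitions and Section \ref{s3} the main results. Section \ref{s4} gives the maximal type II error probability and its sharp asymptotics in all deviation zones. Section \ref{s5} treats confidence estimation of $T(S)$, and Section \ref{s6} treats kernel tests. The proofs are in Section \ref{s7}.

We write $\Phi$ for the standard normal distribution function, $\delta_\lambda$ for the unit mass at $\lambda$, $|m|$ for the total mass of a measure $m$, and $\Cp$ for the open upper half-plane. The variables $\xi_j$ are standard normal, $\eta$ and $\eta'$ have the $\chi^2_2$ distribution, and summands of random variables are independent.

\section{Least favourable and most favourable signals}\label{s2}
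Let $\phi_j$ be an orthonormal system, $\theta_j=\int S\phi_j\,dt$ and $y_j=\int\phi_j\,dY=\theta_j+\varepsilon\xi_j$. Put
$$
T(Y)=\sum_{j=1}^d\varkappa_j^2y_j^2,\qquad T(S)=\sum_{j=1}^d\varkappa_j^2\theta_j^2,
$$
where $2\le d\le\infty$, $\varkappa_1\ge\varkappa_2\ge\dots>0$ and $\sum\varkappa_j^2<\infty$. For $x>0$ the test $L=\mathbf{1}_{\{T(Y)>x\}}$ has error probabilities $\alpha(L)=\E_0L$ and $\beta(L,S)=\E_S(1-L)$. Centring and scaling the statistic, as in \cite{e22}, gives the same tests.

We call $\lambda_j=\varepsilon^2\varkappa_j^2$ the weights. Let $\Lambda$ be the closure of the set of weights and let $\lambda_*=\min\Lambda$. Thus $\lambda_*=0$ if and only if $d=\infty$. We exclude the trivial case $\lambda_*=\lambda_1$. The law of $T(Y)$ depends on $S$ only through the measure
$$
\nu_S=\sum_j\varkappa_j^2\theta_j^2\,\delta_{\lambda_j}.
$$
Indeed, it is the law of $Q_{\nu_S}$, where, for a finite measure $\nu$ on $\Lambda$,
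\begin{equation}\label{lt}
\E e^{-tQ_\nu}=\prod_j(1+2\lambda_jt)^{-1/2}\exp\Bigl\{-\int\frac{t\,\nu(d\lambda)}{1+2\lambda t}\Bigr\}.
\end{equation}
An atom of $\nu$ at zero adds a constant to $Q_\nu$. It represents a component of the signal whose frequency tends to infinity.

Let $\mathcal{M}_\tau$ be the set of measures on $\Lambda$ of mass $\tau^2$. For $\nu\in\mathcal{M}_\tau$ put
$$
F(\nu)=\Pb(Q_\nu\le x),\qquad M=\E Q_\nu=\tau^2+\sum_j\lambda_j .
$$
The set $\mathcal{M}_\tau$ is weakly compact, and the measures $\nu_S$ with $T(S)=\tau^2$ are dense in it. The function $F$ is continuous, by (\ref{lt}) and because $Q_\nu$ has no atoms. So the supremum and the infimum of $\beta(L,S)$ over $T(S)=\tau^2$ equal $\max F$ and $\min F$. We call a maximizer of $F$ \emph{least favourable} and a minimizer \emph{most favourable}. The \emph{first harmonic} is the signal
$$
S^*=\tau\varkappa_1^{-1}\phi_1,\qquad \nu_{S^*}=\tau^2\delta_{\lambda_1}.
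$$

\section{Extremal signals of quadratic test statistics}\label{s3}
\begin{thm}\label{t1}
Let $\nu$ be least favourable.

{\rm (i)} If $x\le M-\lambda_1+2\lambda_*$, then $\nu=\tau^2\delta_{\lambda_1}$.

{\rm (ii)} If $x\ge M+2\lambda_1+2\lambda_*$, then $\nu=\tau^2\delta_{\lambda_*}$.

{\rm (iii)} For every $x>0$, the measure $\nu$ is concentrated on $\{\lambda_*,\lambda_1\}$.
\end{thm}
The window between (i) and (ii) has length $3\lambda_1$, however large the variance of the statistic is. Inside it, (iii) leaves a maximization over one real parameter, for which we have no closed form. Neither end of the window can be improved, and proper mixtures do occur.

\begin{thm}\label{t2}
{\rm (i)} Fix any weights and $c>0$, and let $x=M-\lambda_1+2\lambda_*+c$. Then $\tau^2\delta_{\lambda_1}$ is not least favourable for all large $\tau$. If $d=\infty$ and $c$ is small enough, then for large $\tau$ every least favourable measure charges both $0$ and $\lambda_1$.

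{\rm (ii)} For any $c\in(0,2)$ and $\tau>0$ there are weights with $\lambda_*=0$ such that $\tau^2\delta_0$ is not least favourable for $x=M+c\lambda_1$.
\end{thm}

The most favourable signals have the opposite structure. If $d=\infty$ and $x\le\tau^2$, then $F(\tau^2\delta_0)=0$. In all other cases $\min F>0$.

\begin{thm}\label{t3}
Let $\min F>0$ and let $\nu$ be most favourable.

{\rm (i)} If $x\le M-\lambda_1-\lambda_2+2\lambda_*$, then $\nu=\tau^2\delta_{\lambda_*}$.

{\rm (ii)} If $x\ge M+2\lambda_1+2\lambda_2$, then $\nu=\tau^2\delta_{\lambda_1}$.

{\rm (iii)} In all cases $\nu$ is concentrated on one point or on two neighbouring points of $\Lambda$.
\end{thm}

\begin{remark}
Take a centred Gaussian measure on $\mathbb{R}^d$ with covariance eigenvalues $\lambda_1>\dots>\lambda_d>0$. Consider the balls of radius $\sqrt x$ whose centres are at distance $\tau$ from the origin. By Theorem \ref{t1}, a ball of largest measure has its centre in the plane of the longest and the shortest principal axes. The centre lies on the longest axis if $x\le\tau^2+\lambda_2+\dots+\lambda_d$. By Theorem \ref{t3}, a ball of smallest measure has its centre in the plane of two consecutive axes.
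\end{remark}

\section{Maximal type II error probability in moderate and large deviation zones}\label{s4}
The condition of Theorem \ref{t1}(i) holds automatically when the error probabilities are small.

\begin{thm}\label{t4}
If $\alpha(L)\le1/2$ and $\beta(L,S^*)\le1/5$, then
$$
\max_{T(S)\ge\tau^2}\beta(L,S)=\beta(L,S^*)=\Pb\Bigl((\lambda_1^{1/2}\xi_1+\tau)^2+\sum_{j\ge2}\lambda_j\xi_j^2\le x\Bigr).
$$
The maximum is attained only if $\nu_S=\tau^2\delta_{\lambda_1}$.
\end{thm}

The saddlepoint method \cite{br}, applied to this one signal, now gives sharp asymptotics for the whole set of alternatives. Put
$$
J(t)=\frac{t\tau^2}{1+2\lambda_1t}+\frac12\sum_j\log(1+2\lambda_jt)-tx,\qquad I=\max_{t\ge0}J(t)=J(t_0),
$$
and $\Delta=t_0|J''(t_0)|^{1/2}$.

\begin{thm}\label{t5}
Let the weights, $\tau$ and $x$ depend on $\varepsilon$ arbitrarily. If $\alpha(L)\le1/2$ and $I\to\infty$ as $\varepsilon\to0$, then
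$$
\max_{T(S)\ge\tau^2}\beta(L,S)=\frac{e^{-I}}{\sqrt{2\pi}\,\Delta}\,(1+o(1)).
$$
\end{thm}
In \cite{e22}, relative error $o(1)$ is obtained under conditions A1--A4 of that paper and for standardized deviations $o(k_\varepsilon^{1/6})$, where $k_\varepsilon$ is the effective number of weights. Theorem \ref{t5} needs neither restriction. Dropping the logarithms in $J$ gives $I\ge(\tau-\sqrt x)^2/(2\lambda_1)$ for $\tau^2\ge x$, which is a bound of the type in \cite[Theorem 3.2]{e22}.

\begin{remark}
Since the worst signal uses only the largest weight, one can gain by lowering the others. Let $x=\sum\lambda_j$. Replace $\lambda_j$ by $\tilde\lambda_j=\lambda_j/(1+2t_0(\lambda_1-\lambda_j))$ in the statistic and in the critical value, keeping the alternatives $T(S)\ge\tau^2$. We have $\tilde\lambda_j/(1+2\tilde\lambda_jt_0)=\lambda_j/(1+2\lambda_1t_0)$. Hence the Chernoff bound at $t_0$ gives the new test a type II exponent of at least
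$$
I+\sum_j\bigl(c(\lambda_jt_0)-c(\tilde\lambda_jt_0)\bigr),\qquad c(u)=u-\tfrac12\log(1+2u).
$$
Take $k$ weights equal to $1$, $k$ weights equal to $1/2$, and $\tau^2=k\to\infty$. Both levels tend to $1/2$, and $t_0$ does not depend on $k$. Both $I$ and the added sum are positive multiples of $k$. Thus the asymptotic minimaxity of distance tests, known for moderate deviations \cite{e08,e11}, does not extend to this zone.
\end{remark}

\section{Confidence estimation of the distance}\label{s5}
Let $d=\infty$. Let $H_\tau$ be the distribution function of $T(Y)$ under $S^*$; it decreases in $\tau\ge0$. Put
$$
p_-=H_0\Bigl(\sum_{j\ge2}\lambda_j\Bigr),\qquad p_+=1-H_0\Bigl(2\lambda_1+2\lambda_2+\sum_{j\ge1}\lambda_j\Bigr).
$$
By the central limit theorem, both numbers tend to $1/2$ if $\lambda_1^2=o(\sum\lambda_j^2)$.

\begin{thm}\label{t6}
Let $0<\gamma_-\le p_-$ and $0<\gamma_+\le p_+$. For every $S$, the (possibly empty) interval
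$$
\{\tau^2:\ \gamma_-\le H_\tau(T(Y))\le1-\gamma_+\}
$$
contains $T(S)$ with probability at least $1-\gamma_--\gamma_+$. Equality holds for all multiples of $\phi_1$.
\end{thm}

\section{Tests generated by kernel estimators}\label{s6}
Let $K$ be a bounded even kernel supported in $[-1/2,1/2]$, with $\int K=1$ and Fourier transform $\hat K$. Let $K_h(t)=h^{-1}K(t/h)$, $0<h<1$, and let $\hat S=K_h*dY$, with convolution on the circle. In the real trigonometric basis, $\|\hat S\|^2$ is a statistic of Section \ref{s2}. Its weights are the nonzero numbers among $\varepsilon^2\hat K(jh)^2$, $j\in\mathbb{Z}$, and their sum is $\varepsilon^2h^{-1}\|K\|^2$. So all the theorems above apply, with $T(S)=\|K_h*S\|^2$.

If $K\ge0$, then $|\hat K(jh)|<1=\hat K(0)$ for $j\ne0$. Theorems \ref{t1}(i) and \ref{t4} then give the following.

\begin{thm}
Let $K\ge0$ and $L=\mathbf{1}_{\{\|\hat S\|^2>x\}}$. The constant signal $S\equiv\tau$ has the largest type II error probability among all signals with $\|K_h*S\|=\tau$, provided that
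$$
x\le\tau^2+\varepsilon^2\bigl(h^{-1}\|K\|^2-1\bigr).
$$
The same holds if $\alpha(L)\le1/2$ and the power against this signal is at least $4/5$.
\end{thm}

\section{Proof of Theorems}\label{s7}
\subsection{Auxiliary lemmas}
By a \emph{form} with weights $l_j>0$ we mean a random variable
$$
R=b+\sum_j(l_j^{1/2}\xi_j+a_j)^2,\qquad\sum_j(l_j+a_j^2)<\infty .
$$
Its support is $[b,\infty)$. The modulus of its characteristic function is
\begin{equation}\label{cf}
\prod_j(1+4l_j^2\zeta^2)^{-1/4}\exp\Bigl\{-\frac{2l_ja_j^2\zeta^2}{1+4l_j^2\zeta^2}\Bigr\}.
\end{equation}
So a form with at least five weights has a density with a bounded continuous derivative.

Let $f_{\lambda,\lambda'}$ be the density of $Q_\nu+\lambda\eta+\lambda'\eta'$, where $\lambda,\lambda'\in\Lambda$. This variable is a form with $b=\nu\{0\}$ and mean $M+2\lambda+2\lambda'$. It has at least six weights, since either $d=\infty$ or $\lambda,\lambda'>0$. Note that $\nu$ is purely atomic, and that $F(\nu)>0$ if and only if $x>\nu\{0\}$.

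\begin{lem}\label{l1}
Let $\nu\{\lambda\}>0$ and $\lambda'\in\Lambda$. Then $(\lambda'-\lambda)f'_{\lambda,\lambda'}(x)$ is nonpositive if $\nu$ is least favourable, and nonnegative if $\nu$ is most favourable.
\end{lem}
\begin{proof}
We have $F(\nu)=(2\pi i)^{-1}\int_{1-i\infty}^{1+i\infty}e^{tx}\,\E e^{-tQ_\nu}\,t^{-1}dt$. By (\ref{lt}), the right derivative of $F(\nu+u(\delta_{\lambda'}-\delta_\lambda))$ at $u=0$ is
$$
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{2(\lambda'-\lambda)\,t\,e^{tx}\,\E e^{-tQ_\nu}}{(1+2\lambda t)(1+2\lambda't)}\,dt=2(\lambda'-\lambda)f'_{\lambda,\lambda'}(x).
$$
Both integrands are $O(|t|^{-2})$ uniformly in $\nu$, which justifies the differentiation.
\end{proof}

\begin{lem}\label{l2}
Let $R$ be a form and $l>0$. The density of $R+l\eta$ is positive on $(b,\infty)$. It is log-concave if $l\ge\max l_j$.
\end{lem}
\begin{proof}
The density at $y$ is $(2l)^{-1}e^{-y/(2l)}\,\E[e^{R/(2l)}\mathbf{1}_{\{R\le y\}}]$, which gives positivity. Suppose that $l\ge\max l_j$ and that there are finitely many weights. Regard $R$ as a function $R(v)$ of the Gaussian vector. Then $R(v)/(2l)-|v|^2/2$ is concave, and the set $\{(v,y):R(v)\le y\}$ is convex. Marginals of log-concave functions are log-concave \cite{pre}, so the expectation is log-concave in $y$. The general case follows because weak limits preserve log-concavity.
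\end{proof}

The argument for the next lemma goes back to Kwapie\'n \cite{kwp}.
\begin{lem}\label{l3}
For any form, $\Pb(R\le\E R)\ge1/2$. If its density $f$ is continuously differentiable, then $f'(y)<0$ for $y\ge\E R$.
\end{lem}
\begin{proof}
Ehrhard's inequality \cite{ehr} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $q_0(r)=\Phi^{-1}(\Pb(R\le b+r^2))$ is concave for $r>0$; for infinitely many weights we pass to the limit. It is also strictly increasing. So $q(y)=q_0(\sqrt{y-b})$ is concave. Since $q(R)$ is standard normal, Jensen's inequality gives $q(\E R)\ge0$. In the smooth case $q''<0$, and $f'=\Phi'(q)\,(q''-qq'^2)<0$ wherever $q\ge0$.
\end{proof}

\begin{lem}\label{l4}
Consider a sequence of forms $R$ with largest weight $1$, variance $\sigma^2\to\infty$ and third cumulant $\gamma$. Put $\bar R=R-\E R$.

{\rm (a)} If $0<\varrho\le1$ and $\varrho\sigma\to\infty$, then $\sqrt{2\pi}\,\varrho\sigma\,\E[e^{\varrho\bar R}\mathbf{1}_{\{\bar R\le0\}}]\to1$.

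{\rm (b)} If the fifth largest weight is bounded away from zero, then the density $\bar f$ of $\bar R$ satisfies $\sqrt{2\pi}\,\sigma^3\bar f'(y)=-y-\gamma/(2\sigma^2)+o(1)$ for fixed $y$.
\end{lem}
\begin{proof}
Let $\varphi$ be the characteristic function of $\bar R$. The expectation in (a) and the derivative in (b) equal, respectively,
$$
\frac1{2\pi}\int\frac{\varphi(\zeta)}{\varrho-i\zeta}\,d\zeta,\qquad
\frac1{2\pi}\int\zeta\,|\varphi(\zeta)|\sin(\arg\varphi(\zeta)-\zeta y)\,d\zeta .
$$
The cumulant of order $r\ge2$ is $2^{r-1}(r-1)!\sum(l_j^r+rl_j^{r-1}a_j^2)\le2^{r-3}r!\,\sigma^2$. So, for $|\zeta|\le1/4$,
$$
\log|\varphi|=-\sigma^2\zeta^2/2+O(\sigma^2\zeta^4),\qquad\arg\varphi=-\gamma\zeta^3/6+O(\sigma^2|\zeta|^5).
$$
Arrange the weights in decreasing order. By (\ref{cf}) and $\log(1+u)\ge u/(1+u)$,
$$
|\varphi(\zeta)|\le\exp\Bigl\{-\frac{(\sigma^2-2N)\zeta^2}{2(1+4\zeta^2)}\Bigr\}\prod_{j\le N}(1+4l_j^2\zeta^2)^{-1/4}.
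$$
Take $N=1$ in (a) and $N=5$ in (b). The region $|\zeta|>1/4$ contributes $O(e^{-\sigma^2/40})$. In the remaining region we substitute $\zeta=v/\sigma$ and use dominated convergence.
\end{proof}

\subsection{The sign of the derivative to the left of the mean}
A function $\omega\ge0$ on $(0,\infty)$ is a \emph{complete Bernstein function} if it extends holomorphically to $\mathbb{C}\setminus(-\infty,0]$ with $\im\omega\ge0$ on $\Cp$. We use three facts from \cite[Chapters 6 and 7]{ssv}.

\smallskip\noindent{\bf B1.} These functions form a convex cone, closed under composition and pointwise limits.

\noindent{\bf B2.} For such a function, $\omega'(s)=c+\int_0^\infty e^{-su}u\,\pi(u)\,du$, where $c\ge0$ and $\pi$ is completely monotone.

\noindent{\bf B3.} A holomorphic function on $\mathbb{C}\setminus(-\infty,0]$ that is nonnegative on $(0,\infty)$ and has nonpositive imaginary part on $\Cp$ equals $c+\int_{[0,\infty)}(s+y)^{-1}\mu(dy)$, with $c\ge0$ and a positive measure $\mu$.
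\smallskip

Let $m$ be a finite measure with bounded support in $[0,\infty)$, and let $m\{0\}<x\le|m|$. Put
$$
\psi(t)=\int\frac{t\,m(dv)}{1+2vt},\qquad\Psi(t)=xt-\psi(t),\qquad D(\Psi)=\{t\in\Cp:\im\Psi(t)>0\}.
$$
Then $\psi$ is a complete Bernstein function. It is the Laplace exponent of a subordinator $X_u$, $u\ge0$, with drift $m\{0\}$. We have
\begin{equation}\label{im}
\im\Psi(t)=\Bigl(x-\int\frac{m(dv)}{|1+2vt|^2}\Bigr)\im t .
\end{equation}
On $[0,\infty)$ the function $\Psi$ is convex, vanishes at $0$ and tends to infinity. So for $s>0$ there is a unique $\omega(s)>0$ with $\Psi(\omega(s))=s$.

The next lemma is essentially known from the theory of L\'evy processes with completely monotone jumps \cite{bkkk,kwa}. We include a short proof.

\begin{lem}\label{l5}
The function $\omega$ is a complete Bernstein function, and $\omega(\Cp)=D(\Psi)$.
\end{lem}
\begin{proof}
The iterates $\omega_1(s)=s/x$, $\omega_{n+1}(s)=(s+\psi(\omega_n(s)))/x$ increase and are bounded by $\omega(s)$. So they converge to $\omega(s)$, and B1 gives the first claim. As $\omega$ is not constant, it maps $\Cp$ into $\Cp$. The identity $\Psi(\omega(s))=s$ continues analytically to $\Cp$, whence $\omega(\Cp)\subset D(\Psi)$.

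Conversely, let $t\in D(\Psi)$ and $s=\Psi(t)$. Both $t$ and $\omega(s)$ are fixed points of the holomorphic self-map $z\mapsto(s+\psi(z))/x$ of $\Cp$. Its imaginary part is at least $\im s/x$, so it is not the identity. By the Schwarz lemma, $t=\omega(s)$.
\end{proof}

\begin{lem}\label{l6}
Suppose that $|e^{-\psi(i\zeta)}|=O(|\zeta|^{-3/2})$ as $|\zeta|\to\infty$. Let $P=\sum_{j=1}^Nl_j\xi_j^2+l\eta$, where $1\le N<\infty$ and $l_j,l>0$. Let
$$
G(t)=\int_0^tv\,\E e^{-vP}\,dv,
$$
continued to $\mathbb{C}\setminus(-\infty,0]$. If $\im G\ge0$ on $D(\Psi)$, then the density $f$ of $P+X_1$ satisfies $f'(x)>0$.
\end{lem}
\begin{proof}
Let $p$ and $p_0$ be the densities of $P$ and $\sum l_j\xi_j^2$. Then $p$ is absolutely continuous on $\mathbb{R}$, and $p'=(p_0-p)/(2l)$ is integrable and vanishes on the negative half-line.

The process $ux-X_u$ is a spectrally negative L\'evy process with Laplace exponent $\Psi$, and its paths are not monotone. For such a process the measure $\int_0^\infty e^{-su}\Pb(ux-X_u\in dy)\,du$ has density $\omega'(s)e^{-\omega(s)y}$ on $y>0$ \cite[Corollary 8.9]{kyp}. Put $g(u)=\E p'(ux-X_u)$. By Fubini's theorem $g$ is defined almost everywhere, and
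\begin{equation}\label{res}
\int_0^\infty e^{-su}g(u)\,du=\omega'(s)\,\omega(s)\,\E e^{-\omega(s)P}=(G\circ\omega)'(s),\qquad s>0 .
\end{equation}

By Lemma \ref{l5} and the hypothesis, $G\circ\omega$ is a complete Bernstein function. Compare (\ref{res}) with B2. Letting $s\to\infty$ gives $c=0$, so $g(u)=u\pi(u)$ almost everywhere. Since (\ref{res}) is positive, the completely monotone function $\pi$ is not identically zero. Hence it is positive everywhere.

For $u\ge1$ the characteristic functions of $X_u$ have a common integrable majorant. So the densities of $X_u$ are bounded and jointly continuous in $u$ and the argument. Therefore $g$ is continuous on $[1,\infty)$, and $f'(x)=g(1)=\pi(1)>0$.
\end{proof}

Let $\ell_\lambda$ denote Lebesgue measure on $[0,\lambda]$. It corresponds to a summand $\lambda\xi^2$, because
$$
\int\frac{t\,\ell_\lambda(dv)}{1+2vt}=\frac12\log(1+2\lambda t).
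$$

\begin{lem}\label{l7}
If $\lambda\in\Lambda$ and $\nu\{0\}<x\le M-\lambda_1+2\lambda$, then $f'_{\lambda,\lambda_1}(x)>0$.
\end{lem}
\begin{proof}
The function $f_{\lambda,\lambda_1}$ is the density of $P+X_1$ for
$$
P=\lambda_1\xi_1^2+\lambda_1\eta,\qquad m=\nu+\sum_{j\ge2}\ell_{\lambda_j}+2\ell_\lambda .
$$
Here $m\{0\}=\nu\{0\}$ and $|m|=M-\lambda_1+2\lambda$. The measure $m$ contains at least three nonzero terms $\ell$, counted with multiplicity, so the decay condition of Lemma \ref{l6} holds. With $z=1+2\lambda_1t$ we have $G'(t)=tz^{-3/2}$, and so
$$
G(t)=\frac{z^{1/2}+z^{-1/2}-2}{2\lambda_1^2},\qquad
\im G(t)=\frac{|z|^{1/2}-|z|^{-1/2}}{2\lambda_1^2}\,\sin\frac{\arg z}2 .
$$
Let $t\in\Cp$. If $|z|\le1$, then $|1+2vt|\le1$ for all $v\in[0,\lambda_1]$, by convexity. Then (\ref{im}) gives $\im\Psi(t)\le(x-|m|)\im t\le0$. Thus $|z|>1$ on $D(\Psi)$, and $\im G>0$ there. Lemma \ref{l6} applies.
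\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Since $F(\nu)\ge F(\tau^2\delta_{\lambda_1})>0$, we have $x>\nu\{0\}$.

(i) If $\nu$ has an atom $\lambda<\lambda_1$, then $f'_{\lambda,\lambda_1}(x)\le0$ by Lemma \ref{l1}. This contradicts Lemma \ref{l7}.

(ii) If $\nu$ has an atom $\lambda>\lambda_*$, then $f'_{\lambda,\lambda_*}(x)\ge0$ by Lemma \ref{l1}. Since $x\ge M+2\lambda+2\lambda_*$, this contradicts Lemma \ref{l3}.

(iii) Suppose that $\nu$ has an atom $\lambda\in(\lambda_*,\lambda_1)$. Choose $\lambda'\in\Lambda$ with $0<\lambda'<\lambda$, and put $g=f_{\lambda,\lambda_1}$, $h=f_{\lambda,\lambda'}$. Lemma \ref{l1} gives $g'(x)\le0\le h'(x)$. By Lemma \ref{l2}, $g$ is log-concave and $g(x)>0$. With $\varrho=\lambda_1/\lambda'>1$,
$$
\frac{1+2\lambda_1t}{1+2\lambda't}=\varrho-\frac{\varrho-1}{1+2\lambda't}.
$$
Hence $h=g\cdot(\varrho-(\varrho-1)r)$ near $x$, where $r(y)=\E g(y-\lambda'\eta)/g(y)$. Now
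$$
g(x)^2r'(x)=\E\bigl[g'(x-\lambda'\eta)g(x)-g(x-\lambda'\eta)g'(x)\bigr].
$$
The expression in brackets is nonnegative by log-concavity. It is positive whenever $g'(x-\lambda'\eta)>0$. This event has positive probability, because $g$ rises from $0$ to $g(x)$. So $r'(x)>0$, and
$$
h'(x)=g'(x)h(x)/g(x)-(\varrho-1)g(x)r'(x)<0,
$$
a contradiction. \qed

\subsection{Proof of Theorem \ref{t2}}
By scaling we may take $\lambda_1=1$.

(i) Let $\nu=\tau^2\delta_1$ and $\tau\to\infty$. Apply Lemma \ref{l4}(b) to $R=Q_\nu+\eta+\lambda_*\eta'$. Here $y=x-\E R=c-3$ and $\gamma/(2\sigma^2)\to3$. So $f'_{1,\lambda_*}(x)<0$ for large $\tau$. By Lemma \ref{l1}, $\nu$ is not least favourable.

Now let $d=\infty$ and $\nu=\tau^2\delta_0$. The number $f'_{0,1}(M-1+c)$ does not depend on $\tau$. It is positive for $c=0$ by Lemma \ref{l7}, and hence for small $c$. For such $c$, Lemma \ref{l1} excludes this measure too. Theorem \ref{t1}(iii) completes the proof.

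(ii) Fix $0<l<1-c/2$. Take the weight $1$, then $n$ weights equal to $l$, then $l/2,l/4,\dots$. Let $\nu=\tau^2\delta_0$, $R=Q_\nu+\eta$ and $n\to\infty$. In Lemma \ref{l4}(b) we have $y=c-2$ and $\gamma/(2\sigma^2)\to2l$. So $f'_{0,1}(x)>0$ for large $n$, and Lemma \ref{l1} excludes $\nu$. \qed

\subsection{Proof of Theorem \ref{t3}}
Again $x>\nu\{0\}$. Part (ii) follows from Lemmas \ref{l1} and \ref{l3}: an atom $\lambda<\lambda_1$ would give $f'_{\lambda,\lambda_1}(x)\ge0$, although $x\ge M+2\lambda+2\lambda_1$. In the rest of the proof $\lambda$ is the largest atom of $\nu$.

(i) Suppose that $\lambda>\lambda_*$. To contradict Lemma \ref{l1}, we show that $f'_{\lambda,\lambda_*}(x)>0$. For $\lambda=\lambda_1$ this is Lemma \ref{l7}. Otherwise $\lambda_*<\lambda\le\lambda_2$, so $d\ge3$. We use Lemma \ref{l6} with
$$
P=\lambda_1\xi_1^2+\lambda_2\xi_2^2+\lambda\eta,\qquad m=\nu+\sum_{j\ge3}\ell_{\lambda_j}+2\ell_{\lambda_*}.
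$$
We have $m\{0\}<x\le|m|$, and the decay condition holds as before.

Let $t\in D(\Psi)$ and $k(v)=1-|1+2vt|^{-2}$. By (\ref{im}), $\int k\,dm>0$, so one of the terms of $m$ gives a positive integral. For $v>0$ the sign of $k(v)$ is that of $\operatorname{Re}t+v|t|^2$. Thus $k$ stays positive once it is positive. It follows that $k(\lambda)>0$ or $\int_0^{\lambda_2}k(v)\,dv>0$. This means that $t\in D(\Psi_1)\cup D(\Psi_2)$, where $\Psi_1$ is built from $(m,x)=(\delta_\lambda,1)$ and $\Psi_2$ from $(m,x)=(\ell_{\lambda_2},\lambda_2)$.

Writing $z_v=1+2vt$, we find
$$
\frac{G'}{\Psi_1'}=\frac{z_\lambda}{4\lambda\,z_{\lambda/2}\,z_{\lambda_1}^{1/2}z_{\lambda_2}^{1/2}},\qquad
\frac{G'}{\Psi_2'}=\frac{z_{\lambda_2}^{1/2}}{2\lambda_2^2\,z_{\lambda_1}^{1/2}z_\lambda}.
$$
For $t\in\Cp$ and $v>0$, the argument of $z_v$ lies in $(0,\pi)$ and increases with $v$. So both ratios have argument in $(-\pi,0)$. Let $\omega^{(i)}$ be the inverse of $\Psi_i$ from Lemma \ref{l5}. Then B3 applies to $(G\circ\omega^{(i)})'=(G'/\Psi_i')\circ\omega^{(i)}$. Integrating from a point of the positive half-line gives
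$$
\im G(\omega^{(i)}(s))=c\im s+\int\arg(s+y)\,\mu(dy)\ge0,\qquad s\in\Cp .
$$
Since $\omega^{(i)}(\Cp)=D(\Psi_i)$, we get $\im G\ge0$ on $D(\Psi)$, as required.

(iii) Suppose that $\lambda''<\lambda'<\lambda$, where $\lambda''$ is an atom of $\nu$ and $\lambda'\in\Lambda$. Put $g=f_{\lambda,\lambda'}$ and $h=f_{\lambda,\lambda''}$. Lemma \ref{l1} gives $g'(x)\le0\le h'(x)$. We claim that $h'\ge0$ on $(-\infty,x]$. The argument is a version of Ibragimov's theorem on strong unimodality \cite{ibr}.

The function $h$ is the density of $U+V$, where $U=\sum_{\lambda_j>\lambda}\lambda_j\xi_j^2$ and $V$ collects the remaining terms. The density $q$ of $V$ is log-concave by Lemma \ref{l2}. It has a bounded continuous derivative, since $V$ has at least five weights. The variable $U$ is zero or a sum of gamma variables. It is therefore self-decomposable, and hence unimodal \cite{yam}. By Khinchin's theorem it has the law of $y_0+W_0W$, where $W_0$ is uniform on $(0,1)$ and independent of $W$. So
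$$
h'(y)=\E\,\frac{q(y-y_0)-q(y-y_0-W)}{W},
$$
where the fraction means $q'(y-y_0)$ if $W=0$.

The set $\{q>0\}$ is a right half-line. If $q(y-y_0)=0$, the fraction is nonnegative. Where $q(y-y_0)>0$, the fraction divided by $q(y-y_0)$ is nonincreasing in $y$, by log-concavity. Since $h'(x)\ge0$, the claim follows.

Put $\varrho=\lambda''/\lambda'\in[0,1)$. Comparing Laplace transforms, we get
$$
g'(x)=\varrho h'(x)+(1-\varrho)\,\E h'(x-\lambda'\eta).
$$
This is positive by the claim, because $h(x)>0$. We have a contradiction. \qed

\subsection{Proof of Theorems \ref{t4} and \ref{t5}}
Put $a=\tau\lambda_1^{-1/2}$. The acceptance region is symmetric, so
$$
\beta(L,S^*)=e^{-a^2/2}\,\E_0[(1-L)\cosh(a\xi_1)]\ge e^{-a^2/2}/2 .
$$
Thus $\beta(L,S^*)\le1/5$ forces $a>1$. If $x>M-\lambda_1$, then Lemma \ref{l3} gives
$$
\beta(L,S^*)\ge\Pb(|\xi_1+a|\le a)\,\Pb\Bigl(\sum_{j\ge2}\lambda_j(\xi_j^2-1)\le0\Bigr)\ge\frac{\Phi(2)-1/2}{2}>\frac15 .
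$$
So $x\le M-\lambda_1$, and Theorem \ref{t1}(i) covers the signals with $T(S)=\tau^2$. By (\ref{lt}), multiplying such a signal by a factor greater than one adds an independent, nonnegative, nonzero summand to $Q_{\nu_S}$. This strictly decreases $\beta$. Theorem \ref{t4} is proved.

In Theorem \ref{t5} the Chernoff bound gives $\beta(L,S^*)\le e^{-I}\to0$. So it suffices to evaluate $\beta(L,S^*)$. Put $p_j=2\lambda_jt_0/(1+2\lambda_jt_0)$. Using $J'(t_0)=0$, we obtain
\begin{gather*}
2t_0x=a^2p_1(1-p_1)+\sum p_j,\qquad\Delta^2=a^2p_1^2(1-p_1)+\frac12\sum p_j^2,\\
2I=a^2p_1^2-\sum\bigl(p_j+\log(1-p_j)\bigr)\le\frac{\Delta^2}{1-p_1}.
\end{gather*}
If $\Delta$ were bounded along a subsequence, then $p_1\to1$ along it, and
$$
1-\alpha(L)\le e^{t_0x}\prod(1-p_j)^{1/2}\le(1-p_1)^{1/2}\exp\Bigl\{\frac{\Delta^2}{2p_1}+\frac12\Bigr\}\to0 .
$$
This is impossible, so $\Delta\to\infty$.

Tilt $\Pb_{S^*}$ by the density proportional to $e^{-t_0T(Y)}$. Under the tilted law, $t_0T(Y)$ is a form with weights $p_j/2$, mean $t_0x$ and variance $\Delta^2$. If $\tilde\E$ denotes the tilted expectation, then
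$$
\beta(L,S^*)=e^{-I}\,\tilde\E\bigl[e^{t_0(T(Y)-x)}\mathbf{1}_{\{T(Y)\le x\}}\bigr].
$$
Lemma \ref{l4}(a), with $\varrho=p_1/2$ and $\varrho\sigma=\Delta$, completes the proof. \qed

\subsection{Proof of Theorem \ref{t6}}
Let $T(S)=\tau^2$; the case $\tau=0$ is immediate. Define $x_\pm$ by $H_\tau(x_-)=\gamma_-$ and $H_\tau(x_+)=1-\gamma_+$. Comparing $\tau^2\delta_{\lambda_1}$ with $\tau^2\delta_0$ by Theorems \ref{t1}(i) and \ref{t3}(ii), we get
$$
H_\tau(M-\lambda_1)\ge p_-,\qquad1-H_\tau(M+2\lambda_1+2\lambda_2)\ge p_+ .
$$
Hence $x_-\le M-\lambda_1$ and $x_+\ge M+2\lambda_1+2\lambda_2$. The same theorems, applied at $x_-$ and $x_+$, give $\Pb_S(T(Y)<x_-)\le\gamma_-$ and $\Pb_S(T(Y)>x_+)\le\gamma_+$. Both are equalities for $S=\pm S^*$. \qed

\begin{thebibliography}{99}
\bibitem{br} Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} {\bf 31}, 1015--1027.
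\bibitem{bak} Bakirov, N.K. (1995). Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. \emph{Theory Probab. Appl.} {\bf 40}, 340--348.
\bibitem{bdhp} Bock, M.E., Diaconis, P., Huffer, F.W. and Perlman, M.D. (1987). Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.} {\bf 15}, 387--395.
\bibitem{bkkk} Burridge, J., Kuznetsov, A., Kwa\'snicki, M. and Kyprianou, A.E. (2014). New families of subordinators with explicit transition probability semigroup. \emph{Stochastic Process. Appl.} {\bf 124}, 3480--3495.
\bibitem{ehr} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} {\bf 53}, 281--301.
\bibitem{e08} Ermakov, M.S. (2008). Nonparametric hypothesis testing with small type I or type II error probabilities. \emph{Probl. Inf. Transm.} {\bf 44}, 119--137.
\bibitem{e11} Ermakov, M.S. (2011). Nonparametric signal detection with small type I and type II error probabilities. \emph{Stat. Inference Stoch. Process.} {\bf 14}, 1--19.
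\bibitem{e22} Ermakov, M.S. (2022). Nonparametric signal detection with small values of type I and type II error probabilities. arXiv:2206.14511.
\bibitem{gnsu} G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} {\bf 25}, 2538--2563.
\bibitem{hal} Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
\bibitem{ibr} Ibragimov, I.A. (1956). On the composition of unimodal distributions. \emph{Theory Probab. Appl.} {\bf 1}, 255--260.
\bibitem{kwp} Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, Birkh\"auser, 271--272.
\bibitem{kwa} Kwa\'snicki, M. (2019). Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.} {\bf 24}, no.~40.
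\bibitem{kyp} Kyprianou, A.E. (2014). \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.
\bibitem{mn} Mathew, T. and Nordstr\"om, K. (1997). Inequalities for the probability content of a rotated ellipse and related stochastic domination results. \emph{Ann. Appl. Probab.} {\bf 7}, 1106--1117.
\bibitem{pin} Pinelis, I. (2022). Exact lower and upper bounds for shifts of Gaussian measures. arXiv:2205.09266.
\bibitem{pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.
\bibitem{rs} Roosta-Khorasani, F. and Sz\'ekely, G.J. (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} {\bf 78}, 997--1014.
\bibitem{ssv} Schilling, R.L., Song, R. and Vondra\v cek, Z. (2012). \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter.
\bibitem{sb} Sz\'ekely, G.J. and Bakirov, N.K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} {\bf 126}, 184--202.
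\bibitem{yam} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} {\bf 6}, 523--531.
\end{thebibliography}
\end{document}
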